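\documentclass[11pt,letterpaper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\mv}[1]{\boldsymbol{#1}}
\newcommand{\bX}{\mv{X}}\newcommand{\bS}{\mv{S}}\newcommand{\bI}{\mv{I}}
\newcommand{\bB}{\mv{B}}\newcommand{\bQ}{\mv{Q}}\newcommand{\bR}{\mv{R}}
\newcommand{\bff}{\mv{f}}\newcommand{\be}{\mv{e}}\newcommand{\bu}{\mv{u}}
\newcommand{\ba}{\mv{a}}\newcommand{\bb}{\mv{b}}
\newcommand{\beps}{\mv{\epsilon}}\newcommand{\bz}{\mv{\zeta}}\newcommand{\bh}{\mv{\eta}}
\newcommand{\bL}{\mv{\Lambda}}\newcommand{\bF}{\mv{\Phi}}
\newcommand{\bSig}{\mv{\Sigma}}\newcommand{\bPsi}{\mv{\Psi}}
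\newcommand{\cF}{\mathcal{F}}\newcommand{\cM}{\mathcal{M}}\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}\newcommand{\cV}{\mathcal{V}}\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\Cov}{Cov}\DeclareMathOperator{\ran}{range}

\begin{document}
\sloppy
\title{Dynamic factor models with independent errors: strong VARMA representations, optimal linear filters and Gaussianity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A converse to the optimality of the Kalman and Wiener--Kolmogorov filters is proved. A square-integrable vector signal with an arbitrary law is observed in additive noise that is independent over time, is independent of the signal and has nonsingular covariance. If the best causal linear filter equals the conditional mean at all times, then the noise and the innovations are Gaussian in every direction that enters a linear forecast. For a scalar stationary signal with a non-constant spectral density in i.i.d.\ noise, the linear filter is thus optimal if and only if signal and noise are both Gaussian. The result is applied to dynamic factor models whose errors are i.i.d.\ and independent of the factors, and whose factors follow a VAR$(p)$ model with martingale difference shocks and a nonsingular last coefficient matrix. The innovations of the invertible VARMA representation are martingale differences if and only if they are i.i.d. This happens exactly when the factors are Gaussian and the component of the errors along the loadings is Gaussian and independent of the remaining component. Both results fail if the errors are only martingale differences.
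\end{abstract}

\section{Introduction}

Consider a $d$-vector time series $\bX_t$, $t\in\Z$, generated by the dynamic factor model (DFM)
\begin{equation}\label{DFM}
\bX_t=\bL\bff_t+\beps_t,\qquad \bff_t=\sum_{i=1}^p\bF_i\bff_{t-i}+\bh_t .
\end{equation}
Here $\bL$ is a $d\times r$ matrix of loadings, the factors $\bff_t$ form a stationary vector autoregression (VAR), and $\{\beps_t\}$, $\{\bh_t\}$ are mutually uncorrelated white noise series. \citet{bpp} showed that $\{\bX_t\}$ has an invertible vector autoregressive moving average (VARMA) representation
\begin{equation}\label{VARMA}
\bX_t=\sum_{i=1}^p\widetilde\bF_i\bX_{t-i}+\bz_t+\sum_{i=1}^p\mv\Theta_i\bz_{t-i}.
\end{equation}
They found a reduced-rank form for its coefficients, computed them with the innovations algorithm, and proposed \eqref{VARMA} as a way to bring VARMA theory and forecasting to the DFM.

The representation \eqref{VARMA} concerns second moments only, since the innovations $\bz_t$ are merely uncorrelated. Such a representation is called \emph{weak}. It is called \emph{semi-strong} if the innovations are martingale differences, and \emph{strong} if they are i.i.d. The distinction decides how much of VARMA theory carries over. The VARMA forecast is the conditional mean exactly when the representation is semi-strong. Standard errors derived for strong models can be wrong for weak ones \citep{fz,bf}. We determine when \eqref{VARMA} is more than weak.

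Behind this lies a basic question about filtering. Suppose that a signal is observed in noise,
\begin{equation}\label{SN}
\bX_t=\bS_t+\beps_t,
\end{equation}
where the $\beps_t$ are independent of each other and of the signal, and have nonsingular covariance. When everything is Gaussian, the best linear estimate of $\bS_t$ from the observations up to time $t$ is the conditional mean \citep{kalman}. Are there other cases? For a single observation there are many: $\E(S\mid S+\epsilon)=(S+\epsilon)/2$ whenever $S$ and $\epsilon$ have the same law. For a time series one may also choose the serial dependence of the signal freely, and one might expect a large family of examples.

Our main result, Theorem \ref{thm-general}, shows that serial correlation rules these examples out. \emph{If the linear filter in \eqref{SN} is optimal at all times, then the noise and the innovations are Gaussian in every direction that enters a linear forecast.} The signal is only assumed to be square-integrable. It need not be stationary, linear or Markov, and no densities or higher moments are required. In the scalar case, two consecutive times with correlated signal values already force the first signal value and the first noise term to be Gaussian.

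For the DFM, suppose that the errors are i.i.d.\ and independent of the factors, that the shocks $\bh_t$ are martingale differences, and that $\bF_p$ is nonsingular. Theorem \ref{thm-DFM} shows that \eqref{VARMA} is then semi-strong if and only if it is strong. Both hold exactly when the $r$-vector series to which \citet{bpp} reduce the model is Gaussian and independent of the rest of the data. We also construct a Poisson factor model, with martingale difference errors, in which the linear filter is exactly optimal. So the factor shocks may be dependent over time, but the errors may not.

Section \ref{s-prelim} sets up the notation and derives a first consequence of optimality. Section \ref{s-filter} treats \eqref{SN}, first for two observations and then in general, and compares the results with earlier characterizations of the Gaussian law. Section \ref{s-DFM} returns to the DFM, and Section \ref{s-concl} lists what remains open. The longer proofs are in the appendices.

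\section{Preliminaries}\label{s-prelim}

\subsection{Signal-Plus-Noise Form and Linear Filter}\label{s-setup}

Let $t$ range over an interval of integers, finite or infinite. Unless stated otherwise, we assume the following about \eqref{SN}.
\begin{itemize}
\item[(N)] The vectors $\bS_t,\beps_t\in\R^d$ have zero means and finite second moments. The $\beps_t$ are mutually independent, the series $\{\beps_t\}$ is independent of $\{\bS_t\}$, and $\Cov(\beps_t)=\bI_d$.
\end{itemize}
Any nonsingular noise covariance reduces to $\bI_d$ on multiplying $\bX_t$ by $\Cov(\beps_t)^{-1/2}$. Gaussian laws are allowed to be degenerate, and $\sigma$-fields are completed.

Let $\cF_t=\sigma(\bX_s:s\le t)$. Let $\cM_t$ be the closed linear span in $L^2$ of the entries of $\bX_s$, $s\le t$, and let $\cP_t$ be the orthogonal projection onto $\cM_t$. Before the first time, if there is one, these objects are trivial. The innovations are
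\[
\bz_t=\bX_t-\cP_{t-1}\bX_t=\beps_t+\be_t,\qquad \be_t=\bS_t-\cP_{t-1}\bS_t .
\]
Put $\bR_t=\Cov(\be_t)$ and $\bSig_t=\Cov(\bz_t)=\bI_d+\bR_t$. The series $\{\bX_t\}$ is \emph{purely nondeterministic} if each $\cM_t$ is spanned by the entries of $\bz_s$, $s\le t$. This is automatic when there is a first time. It also holds when $\{\bS_t\}_{t\in\Z}$ is weakly stationary with a spectral density, because the spectral density of $\{\bX_t\}$ is then at least $\bI_d/(2\pi)$ \citep[Section 1.3]{hd}.

We say that the linear filter is \emph{optimal at time $t$} if $\E(\bS_t\mid\cF_t)=\cP_t\bS_t$. Since $\cP_t\beps_t=\bSig_t^{-1}\bz_t$, this is the same as
\begin{equation}\label{opt}
\bSig_t\,\E(\beps_t\mid\cF_t)=\bz_t .
\end{equation}
In a state space model, $\bS_t$ is a linear function of the state. Optimality of the Kalman filter for the state therefore implies \eqref{opt}.

Let $\cH_t$ be the $\sigma$-field generated by the whole signal and by $\beps_s$, $s\ne t$. It is independent of $\beps_t$, it contains $\cF_{t-1}$, and $\be_t$ is $\cH_t$-measurable. For every $s$ and every $Y\in\cM_s$,
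\begin{equation}\label{split}
Y=\bb'\beps_t+V,\qquad\text{where }\bb=\E\,\beps_tY\text{ and $V$ is $\cH_t$-measurable}.
\end{equation}
This is clear for finite linear combinations of the observations, and it is preserved by $L^2$ limits.

\subsection{Forecast Directions and Local Independence}

The coefficients computed by the innovations algorithm are $\bPsi_{s,t}=\E(\bX_s\bz_t')\bSig_t^{-1}$, $s>t$. They give the forecast revisions
\[
\cP_t\bX_s-\cP_{t-1}\bX_s=\bPsi_{s,t}\bz_t .
\]
Let $\cB_t\subset\R^d$ be the span of the rows of all $\bPsi_{s,t}$, $s>t$, and let $\bB_t$ be the orthogonal projection onto $\cB_t$. Thus $\bB_t\bz_t$ is the part of the innovation that enters some linear forecast. Let $\cV_t=\ran\Cov(\bS_t)$ be the subspace in which $\bS_t$ takes its values.

\begin{lem}\label{lem-B}
The space $\cB_t$ consists of the vectors $\E\,\beps_tY$, where $Y$ is a finite linear combination of the entries of $\bz_s$, $s>t$. Moreover, $\cB_t\subset\ran\bR_t\subset\cV_t$.
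\end{lem}

\begin{proof}
These $Y$ are also the finite linear combinations of the entries of $\bX_s-\cP_t\bX_s$, $s>t$, and $\E(\bX_s-\cP_t\bX_s)\beps_t'=-\bPsi_{s,t}$. This proves the first claim. If $\bR_t\ba=\mv0$, then $\ba'\beps_t=\ba'\bz_t$ is uncorrelated with every such $Y$, so $\ba\perp\cB_t$. Finally, $\ba'\bS_t=0$ implies $\ba'\be_t=0$.
\end{proof}

Write $\varphi_T$ for the characteristic function of a random variable or vector $T$. The next lemma is proved in Appendix \ref{a-local}.

\begin{lem}\label{lem-local}
Assume (N), and let the linear filter be optimal at time $t$. Let $\bSig_t=\sum_{l=1}^mN_l\bQ_l$ be the spectral decomposition, with distinct eigenvalues $N_l$ and orthogonal projections $\bQ_l$. Let $O$ be an open ball centered at the origin on which $\varphi_{\beps_t}\neq0$, and let $\kappa=\log\varphi_{\beps_t}$ on $O$, with $\kappa(\mv0)=0$. Then, for $\bu\in O$,
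\begin{equation}\label{local}
\kappa(\bu)=\sum_{l=1}^m\kappa(\bQ_l\bu),\qquad
\E\big(e^{i\bu'\bz_t}\mid\cF_{t-1}\big)=\exp\Big\{\sum_{l=1}^mN_l\,\kappa(\bQ_l\bu)\Big\}.
\end{equation}
\end{lem}

The conditional characteristic function of $\bz_t$ is therefore non-random near the origin. This is weaker than independence of the past, because a law need not be determined by its characteristic function near the origin.

\section{Optimality of Linear Filter}\label{s-filter}

\subsection{Case of Two Observations}\label{s-two}

Take $d=1$ and $t\in\{1,2\}$. Suppose that $\beta=\Cov(S_1,S_2)/\Var(X_1)\ne0$ and that the linear filter is optimal at both times. The innovations are $\zeta_1=X_1$ and $\zeta_2=X_2-\beta X_1$. After rescaling, they have the summand $\epsilon_1$ in common:
\[
Z:=\zeta_1=\epsilon_1+S_1,\qquad Y:=-\zeta_2/\beta=\epsilon_1+(S_1-X_2/\beta).
\]
Lemma \ref{lem-local} at time 1 gives $\varphi_Z=\varphi_{\epsilon_1}^{N}$ near zero, with $N=\Var(X_1)$. At time 2, it shows that $\E(e^{isY}\mid Z)$ is non-random for small $s$.

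These two facts constrain the tails from opposite sides. A large value of $\epsilon_1$ makes $Z$ and $Y$ large together. By the second fact, this can account for only a small share of the large values of $Z$. By the first fact, the tails of $Z$ are controlled by those of $\epsilon_1$. The following theorem, proved in Appendix \ref{a-core}, starts from this conflict and shows that only the Gaussian law remains. It is stated in the form needed for vector series.

\begin{thm}\label{thm-core}
Let $\xi,U,V$ be real random variables with zero means and finite variances, with $\xi$ independent of the pair $(U,V)$. Put $Z=\xi+U$ and $Y=\xi+V$. Suppose that:
\begin{itemize}
\item[(i)] there are random variables $\xi_1,\dots,\xi_m$ with zero means and finite variances, and real numbers $N_l\ge0$, such that near zero
\[
\log\varphi_\xi=\sum_{l=1}^m\log\varphi_{\xi_l},\qquad \log\varphi_Z=\sum_{l=1}^mN_l\log\varphi_{\xi_l};
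\]
\item[(ii)] $\E(e^{isY}\mid Z)=\varphi_Y(s)$ a.s.\ for every $s$ in a neighborhood of zero.
\end{itemize}
Then $\xi$ and $Z$ are Gaussian.
\end{thm}

With $m=1$, it follows that $\epsilon_1$ and $X_1$ are Gaussian, and hence so is $S_1$.

\begin{rem}
If $U$ and $V$ were independent of each other, independence of $Y$ and $Z$ would make $\xi$ Gaussian by the Darmois--Skitovich theorem. Here their joint law is arbitrary, and (i) cannot be omitted. To see this, let $g$ be the logistic density with scale $2$, so that $|g'|\le g/2$ and $|g''|\le g/4$. Then $\{1-(\partial_x+\partial_y)^2\}g(x)g(y)$ is a probability density. Give $(U,V)$ this density and let $\varphi_\xi(s)=1/(1+s^2)$. Then $Z$ and $Y$ are independent with density $g$, while $\xi$ has the Laplace law.
\end{rem}

\subsection{General Case}\label{s-general}

The main result follows. It and its two corollaries are proved in Appendix \ref{a-general}.

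\begin{thm}\label{thm-general}
Assume (N), and let the linear filter be optimal at all times. Then, for every $t$:
\begin{enumerate}
\item $\bB_t\beps_t$ is Gaussian;
\item $\bB_t\bz_t$ is Gaussian and independent of $\cF_{t-1}$.
\end{enumerate}
If $\{\bX_t\}$ is also purely nondeterministic, then the linear forecasts $\{\cP_t\bX_s:s>t\}$, over all $s$ and $t$, are jointly Gaussian.
\end{thm}

Some restriction on the directions is necessary. If the signal is an independent copy of an i.i.d.\ noise series, then $\cB_t=\{\mv0\}$ and the filter $\bX_t/2$ is optimal for every noise law. By Lemma \ref{lem-B}, the largest that $\cB_t$ can be is $\cV_t$. In that case the theorem gives a necessary and sufficient condition.

\begin{cor}\label{cor-iff}
Assume (N). Let $\{\bX_t\}$ be purely nondeterministic, with $\cB_t=\cV_t$ for all $t$. The linear filter is optimal at all times if and only if $\{\bS_t\}$ is a Gaussian process and, for every $t$, the vector $\bB_t\beps_t$ is Gaussian and independent of $(\bI_d-\bB_t)\beps_t$.

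In particular, let $d=1$ and let $\{S_t\}_{t\in\Z}$ be weakly stationary with a non-constant spectral density. Under (N), the Wiener--Kolmogorov filter is optimal at all times if and only if the signal and the noise are both Gaussian.
\end{cor}

Stable laws are a classical source of linear regressions, so one may ask whether infinite variance gives further examples. For scalar series started at time 1, it does not.

\begin{cor}\label{cor-L1}
Let $X_t=S_t+\epsilon_t$, $t\ge1$, be scalar, where $S_t$ and $\epsilon_t$ are integrable with zero means. Let the $\epsilon_t$ be non-degenerate, mutually independent and independent of $\{S_t\}$. Suppose that, for some constants $c_{t,s}$,
\[
\E(S_t\mid X_1,\dots,X_t)=\sum_{s=1}^tc_{t,s}X_s,\qquad t\ge1,
\]
and that for every $s$ there is $t>s$ with $c_{t,s}\ne0$. Then the signal and the noise are Gaussian.
\end{cor}

\subsection{Connections to Characterization Problems}\label{s-lit}

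Linearity of regression in the presence of additive errors is an old problem of Frisch; see \citet{rao47}, \citet{fix} and the monograph of \citet{klr}. For one scalar observation it leads to the relation $\varphi_X=\varphi_\epsilon^N$ near zero, which has many non-Gaussian solutions. \citet{bala} used characteristic functions to study when optimal estimators for processes have a prescribed form. \citet{avr} studied the relation $\varphi_X=\varphi_\epsilon^N$ and its vector version, in which the law splits over eigenspaces. Lemma \ref{lem-local} is a conditional form of these known computations.

Gaussianity was known to follow in several more constrained situations. \citet{rao76} and \citet{gd} obtained it from a linear posterior mean for a fixed parameter that is observed several times. \citet{avr} obtained it from linearity at two signal-to-noise ratios. Results of this kind constrain the same unknown more than once, whereas \eqref{opt} imposes one regression on each new signal value. When the noise is assumed Gaussian, the filter can be written through the score of the predictive density \citep{masreliez}, and linearity makes that density Gaussian at once. The difficulty in Theorem \ref{thm-general} is to prove that the noise is Gaussian.

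In time series analysis, \citet[Chapter 5]{rosenblatt} used cumulants to show, under conditions on moments and roots, that non-Gaussian ARMA processes which are not minimum phase have nonlinear best predictors. See \citet{cce} for vector series. There the observations are a linear filter of a single i.i.d.\ sequence. We know of no earlier converse for causal filtering in which both the signal law and the noise law are unrestricted.

Moment identities of bounded order cannot replace the argument of Section \ref{s-two}, as the next result shows. Its proof is in Appendix \ref{a-examples}.

\begin{prop}\label{prop-poly}
For every $K\ge1$ there is a scalar model on $t\in\{1,2\}$ satisfying (N), with $\Cov(S_1,S_2)\ne0$ and $\epsilon_1\in\{-1,1\}$, that has the following property. The linear filter is optimal at time 1, and no polynomial in $X_1,X_2$ of degree at most $K$ estimates $S_2$ with smaller mean squared error than the linear filter.
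\end{prop}

\section{Strong VARMA Representations of DFMs}\label{s-DFM}

\subsection{Main Results}

We make the following assumptions on \eqref{DFM}, with $p\ge1$.
\begin{itemize}
\item[(D1)] The errors $\beps_t$ are i.i.d.\ with zero mean and covariance $\bI_d$, and are independent of $\{\bff_t\}$.
\item[(D2)] The factors are weakly stationary with zero mean, $\det(\bI_r-\sum_i\bF_iz^i)\ne0$ for $|z|\le1$, and $\E(\bh_t\mid\bff_s,\,s<t)=\mv0$.
\item[(D3)] The matrix $\bL$ has rank $r$, and the matrices $\Cov(\bff_t)$ and $\bF_p$ are nonsingular.
\end{itemize}
The normalization of the error covariance is the one in \citet{bpp}. Assumption (D2) allows any form of conditional heteroskedasticity, and $\Cov(\bh_t)$ may be singular. Let $\bB=\bL(\bL'\bL)^{-1}\bL'$ be the projection onto the span of the loadings.

With $\bS_t=\bL\bff_t$, the noise in \eqref{VARMA} is the innovation series of Section \ref{s-setup}. The same is true of every causal and invertible VARMA representation, of any orders, with identity coefficient matrices at lag zero. The following theorem therefore covers all of them. It is proved in Appendix \ref{a-DFM}.

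\begin{thm}\label{thm-DFM}
Under (D1)--(D3), the following statements are equivalent.
\begin{itemize}
\item[(a)] The innovations $\bz_t$ in \eqref{VARMA} are i.i.d.
\item[(b)] The innovations are martingale differences, that is, $\E(\bX_{t+1}\mid\cF_t)=\cP_t\bX_{t+1}$ for all $t$.
\item[(c)] The Kalman estimate of the factors is optimal, that is, $\E(\bff_t\mid\cF_t)=\cP_t\bff_t$ for all $t$.
\item[(d)] The process $\{\bff_t\}$ is Gaussian, and $\bL'\beps_t$ is Gaussian and independent of $(\bI_d-\bB)\beps_t$.
\end{itemize}
\end{thm}

\begin{rem}
\citet{bpp} reduce the computation of forecasts to a multiple of the $r$-vector series $\bL'\bX_t$. Statement (d) says that this series is Gaussian and independent of the remainder $(\bI_d-\bB)\bX_t$. The remainder need not be Gaussian. If the entries of $\beps_t$ are independent, however, then (d) and Cram\'er's theorem force a Gaussian error in every series with a nonzero row of loadings.
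\end{rem}

\subsection{Forecasting}

Under (D1)--(D3), if the factors are not Gaussian, then some nonlinear forecast beats the VARMA forecast at some time, whatever the law of the errors. The same holds for forecasts based on $\bX_1,\dots,\bX_n$. They are optimal for every $n$ if and only if (d) holds with $\{\bff_t\}$ restricted to $t\ge1$ (see Appendix \ref{a-DFM}). Under a moment bound, the gain is bounded below uniformly over models that stay away from the Gaussian law.

\begin{cor}\label{cor-gain}
Fix $\bL$, $\bF_1,\dots,\bF_p$, $\Cov(\bh_t)$, an integer $n\ge1$ and numbers $C,\gamma>0$. There is $\delta>0$ with the following property. Consider any strictly stationary DFM with these parameters that satisfies (D1)--(D3) and $\E|\bh_t|^3+\E|\beps_t|^3\le C$. If the law of $(\bh_1,\dots,\bh_n,\bL'\beps_1)$ is at Prokhorov distance at least $\gamma$ from the centered Gaussian law with the same covariance, then
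\[
\E|\bX_{t+1}-\cP_t\bX_{t+1}|^2-\E|\bX_{t+1}-\E(\bX_{t+1}\mid\cF_t)|^2\ge\delta .
\]
\end{cor}

The proof is by compactness and gives no explicit value of $\delta$.

\subsection{Non-Gaussian Models with Optimal Linear Forecasts}

The condition on $\bF_p$ cannot simply be dropped. Take $d=r=2$, $\bL=\bI_2$ and
\[
f_{1,t}=\eta_{1,t},\qquad f_{2,t}=f_{1,t-1}+\eta_{2,t}.
\]
Let all entries of the shocks and errors be i.i.d.\ with any standardized law. Then $\E(\bX_{t+1}\mid\cF_t)=(0,X_{1,t}/2)'$, so (b) holds.

The assumptions also treat the two noise series differently: the shocks are martingale differences, while the errors are independent over time. These roles cannot be exchanged.

\begin{prop}\label{prop-pulse}
For every $\phi\in(0,1)$ there is a strictly stationary scalar model
\[
X_t=f_t+\epsilon_t,\qquad f_t=\phi f_{t-1}+\eta_t,
\]
in which the $\eta_t$ are i.i.d.\ centered Poisson variables, $\{\epsilon_t\}$ is a martingale difference series with finite positive variance that is independent of $\{f_t\}$, and statements (b) and (c) of Theorem \ref{thm-DFM} hold.
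\end{prop}

In the construction, given in Appendix \ref{a-examples}, the errors consist of pulses that imitate the response of the factor to a shock for a random length of time. The lengths are chosen so that the linear filter weights each pulse by the conditional probability that it came from the factor.

\section{Conclusions}\label{s-concl}

For a square-integrable signal in independent additive noise with nonsingular covariance, optimality of the causal linear filter forces Gaussianity in every direction that enters a linear forecast. For a DFM satisfying (D1)--(D3), the VARMA representation of \citet{bpp} is therefore either strong or only weak. It is strong exactly when the reduced series is Gaussian and independent of the rest of the data.

We have not treated non-invertible VARMA representations, nor classified the exceptions that occur when $\bF_p$ is singular. Proposition \ref{prop-pulse} shows that serially dependent noise gives further exceptions, and describing all of them is an open problem. It would also be useful to have an explicit bound in Corollary \ref{cor-gain}.

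\appendix

\section{Proof of Lemma \ref{lem-local}}\label{a-local}

We drop the index $t$ from $\beps_t,\be_t,\bz_t,\bSig_t$. For $A\in\cF_{t-1}$, let
\[
\chi_A(\bu)=\E\,1_Ae^{i\bu'\bz}=\varphi_{\beps}(\bu)\,\E\,1_Ae^{i\bu'\be}.
\]
The variable $1_Ae^{i\bu'\bz}$ is $\cF_t$-measurable, and $\beps$ is independent of $(1_A,\be)$. So \eqref{opt} gives, for all $\bu\in\R^d$,
\begin{equation}\label{grad}
\nabla\chi_A(\bu)=\E\,1_A\,i\bz e^{i\bu'\bz}=\bSig\,\E\,1_A\,i\beps e^{i\bu'\bz}
=\bSig\,\nabla\varphi_{\beps}(\bu)\,\E\,1_Ae^{i\bu'\be}.
\end{equation}
On $O$ this reads $\nabla\chi_A=\chi_A\bSig\nabla\kappa$. Solving along rays from the origin,
\begin{equation}\label{ray}
\chi_A(\bu)=\Prob(A)e^{k(\bu)},\qquad k(\bu)=\int_0^1\bu'\bSig\nabla\kappa(s\bu)\,ds .
\end{equation}
Hence $\E(e^{i\bu'\bz}\mid\cF_{t-1})=e^{k(\bu)}$ on $O$. Up to this point, only \eqref{opt}, independence and first moments have been used.

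Taking $A$ to be the whole space gives $k=\log\varphi_{\bz}$ and $\nabla k=\bSig\nabla\kappa$. Both $k$ and $\kappa$ are twice continuously differentiable. So $\bSig\nabla^2\kappa=\nabla^2k$ is symmetric, and $\nabla^2\kappa$ commutes with $\bSig$. It follows that $\bQ_l\nabla^2\kappa\,(\bI_d-\bQ_l)=\mv0$ on $O$. The segment from $\bQ_l\bu$ to $\bu$ lies in $O$, so $\bQ_l\nabla\kappa(\bu)=\bQ_l\nabla\kappa(\bQ_l\bu)$. Therefore
\[
\int_0^1\bu'\bQ_l\nabla\kappa(s\bu)\,ds=\kappa(\bQ_l\bu).
\]
Summing over $l$, first with weights $1$ and then with weights $N_l$, gives \eqref{local}. $\blacksquare$

\section{Proof of Theorem \ref{thm-core}}\label{a-core}

Write $M_T(w)=\E e^{wT}$. We use three classical facts; see \citet[Chapters 2, 7 and 8]{lukacs}.
\begin{itemize}
\item[(F1)] For even $n$, $\E T^n<\infty$ if and only if $\varphi_T$ is $n$ times continuously differentiable near zero. In that case $\varphi_T^{(k)}(0)=i^k\E T^k$ for $k\le n$.
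\item[(F2)] Let $g$ be analytic in a complex neighborhood of an open real interval $J\ni0$, and let $\varphi_T(u)=g(iu)$ for small real $u$. Then $M_T$ is finite on $J$ and equals $g$ in a complex neighborhood of $J$. In particular, a law whose moment generating function is finite near zero is determined by its characteristic function near zero.
\item[(F3)] (Cram\'er's theorem.) If a sum of independent variables is Gaussian, then so is each summand.
\end{itemize}
The overall plan, which goes from moments to an entire characteristic function and then to Hadamard's theorem, is familiar from the proofs of Cram\'er's theorem and of results on independent statistics \citep{klr}.

If $\Var Y=0$, then $\xi=0$, and (i) gives $\Var Z=0$. Otherwise, rescale all variables so that $\Var Y=1$. By (ii) and continuity, almost every conditional law of $Y$ given $Z$ has a characteristic function equal to $\varphi_Y$ near zero. By (F1),
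\begin{equation}\label{condvar}
\E(Y\mid Z)=0,\qquad \E(Y^2\mid Z)=1 .
\end{equation}
Only the marginal laws of the $\xi_l$ appear in (i), so we take the $\xi_l$ to be independent. Let $N=\max\{1,\sum_lN_l\}$ and $c=2\sqrt N$, and define $\theta_0>0$ by
\begin{equation}\label{theta0}
e^{c\theta_0}(1+\theta_0+6\theta_0^2)=1+\frac1{6N}.
\end{equation}
The number $\theta_0$ depends on $N$ only.

\medskip
\textit{Step 1: $\E e^{\theta_0|\xi|}<\infty$.}
We have $\Var\xi+\Var V=1$ and $\Var U\le\Var Z=\sum_lN_l\Var\xi_l\le N$. By Chebyshev's inequality, the event $\{|U|\le c,\ |V|\le c\}$ has probability at least $1/2$. It is independent of $\xi$. On this event, both $|Z|$ and $|Y|$ are at least $W=(|\xi|-c)_+$. So \eqref{condvar} gives
\begin{equation}\label{gain2}
\E W^{k+2}\le2\,\E Z^kY^2=2\,\E Z^k,\qquad k=0,2,4,\dots
\end{equation}

For $x\ge0$ and $k\ge1$, the inequality of arithmetic and geometric means gives
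\[
\frac{x^k}{k!}\le \frac{x^{k-1}}{(k-1)!}+\frac{x^{k+1}}{(k+1)!}.
\]
Hence, for any random variable $T$ and even $n$,
\begin{equation}\label{odd}
\sum_{k=2}^n\frac{\theta_0^k\,\E|T|^k}{k!}\le3\sum_{\substack{2\le k\le n\\ k\text{ even}}}\frac{\theta_0^k\,\E T^k}{k!}.
\end{equation}

We prove by induction on even $n\ge0$ that
\begin{equation}\label{induct}
\sum_{k=1}^n\frac{\theta_0^k\,\E|\xi|^k}{k!}\le\frac1{6N}.
\end{equation}
The case $n=0$ is trivial. Assume \eqref{induct}. By (i) and (F1), $\sum_l\xi_l$ has the same moments as $\xi$ up to order $n$. The $\xi_l$ are independent and centered, so Jensen's inequality gives $\E\xi_l^k\le\E\xi^k$ for even $k\le n$. By \eqref{odd} and $\E\xi_l=0$,
\begin{equation}\label{parts}
\sum_{k=1}^n\frac{\theta_0^k\,|\E\xi_l^k|}{k!}\le\frac1{2N}.
\end{equation}

For a function $h$ of class $C^n$ near zero, put $\|h\|=\sum_{k=0}^n\theta_0^k|h^{(k)}(0)|/k!$. This seminorm is submultiplicative, and \eqref{parts} says that $\|\varphi_{\xi_l}-1\|\le1/(2N)$. The binomial series and the bound $|\binom{N_l}{j}|\le|\binom{-N_l}{j}|$ give
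\[
\|\varphi_{\xi_l}^{N_l}\|\le\sum_{j=0}^n\Big|\binom{N_l}{j}\Big|(2N)^{-j}\le\Big(1-\frac1{2N}\Big)^{-N_l}.
\]
By (i), $\varphi_Z$ is of class $C^n$ near zero. So $\E Z^n<\infty$, and
\[
\sum_{k=0}^n\frac{\theta_0^k\,|\E Z^k|}{k!}=\|\varphi_Z\|\le\Big(1-\frac1{2N}\Big)^{-N}\le2,
\]
where the last step is Bernoulli's inequality. By \eqref{gain2} and $(k+2)!\ge2\,k!$,
\[
\sum_{\substack{2\le k\le n+2\\ k\text{ even}}}\frac{\theta_0^k\,\E W^k}{k!}
\le\theta_0^2\sum_{\substack{0\le k\le n\\ k\text{ even}}}\frac{\theta_0^k\,\E Z^k}{k!}\le2\theta_0^2 .
\]
Now use $|\xi|\le W+c$, the bound $\E W\le1$ and \eqref{odd}:
\[
\sum_{k=0}^{n+2}\frac{\theta_0^k\,\E|\xi|^k}{k!}\le e^{c\theta_0}\sum_{k=0}^{n+2}\frac{\theta_0^k\,\E W^k}{k!}\le e^{c\theta_0}(1+\theta_0+6\theta_0^2).
\]
By \eqref{theta0}, this is \eqref{induct} for $n+2$. Letting $n\to\infty$ completes the step.

\medskip
\textit{Step 2: $M_Z$ is finite on $\R$, and $M_\xi(\theta)\le e^{\theta^2/2}$ for all real $\theta$.}
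Let $J$ be the interior of the interval on which $M_\xi$ is finite. It contains zero by Step 1. By (F2), $\xi$ has the same law as $\sum_l\xi_l$, so each $M_{\xi_l}$ is finite and positive on $J$. The function $\exp\{\sum_lN_l\log M_{\xi_l}\}$ is then analytic in a complex neighborhood of $J$. By (i) and (F2), $M_Z$ is finite on $J$, and
\begin{equation}\label{mgf}
M_\xi=\prod_lM_{\xi_l},\qquad M_Z=\prod_lM_{\xi_l}^{N_l}\qquad\text{in a complex neighborhood of }J.
\end{equation}

Fix $\theta\in J$ and let $d\Prob_\theta=e^{\theta Z}d\Prob/M_Z(\theta)$. We check that the hypotheses of the theorem hold under $\Prob_\theta$ once the variables are centered.

Since $e^{\theta Z}=e^{\theta\xi}e^{\theta U}$, the variable $\xi$ is still independent of $(U,V)$, and its law is reweighted by $e^{\theta\xi}/M_\xi(\theta)$. The conditional law of $Y$ given $Z$ is unchanged. So (ii) and \eqref{condvar} still hold, and $Y$ has mean zero and variance one. The variables $\xi$ and $Z$ have finite variances because $J$ is open, and hence so do $U$ and $V$. Finally, reweight the law of each $\xi_l$ by $e^{\theta\xi_l}/M_{\xi_l}(\theta)$. Evaluating \eqref{mgf} at $\theta+iu$ gives the two identities in (i), with the same $N_l$. Centering only removes the linear terms from these identities.

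Step 1 therefore applies under $\Prob_\theta$, with the same $\theta_0$. It shows that $M_\xi(\theta\pm\theta_0)<\infty$. As $\theta\in J$ was arbitrary, $J=\R$. Moreover,
\[
(\log M_\xi)''(\theta)=\Var_\theta\xi\le\Var_\theta Y=1 .
\]
Since $\log M_\xi$ and its derivative vanish at zero, the bound on $M_\xi$ follows.

\medskip
\textit{Step 3: $M_\xi$ has no complex zeros.}
By Step 2, $M_\xi$ and $M_Z$ are entire, and $M_U=M_Z/M_\xi$ is finite on $\R$. For complex $w$ and small real $s$, hypothesis (ii) and independence give
\[
M_Z(w)\varphi_Y(s)=\E e^{wZ+isY}=M_\xi(w+is)\,\E e^{wU+isV}.
\]
Suppose that $M_\xi(w_0)=0$, and take $w=w_0-is$. Since $\varphi_Y(s)\ne0$ for small $s$, the entire function $M_Z$ vanishes on a segment. This contradicts $M_Z(0)=1$.

\medskip
Thus $M_\xi$ is entire, has no zeros, and satisfies $|M_\xi(w)|\le e^{|w|^2/2}$. By Hadamard's factorization theorem, it is the exponential of a polynomial of degree at most two. So $\xi$ is Gaussian. By (F3) each $\xi_l$ is Gaussian, and by \eqref{mgf} so is $Z$. $\blacksquare$

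\section{Proofs of Theorem \ref{thm-general} and Corollaries \ref{cor-iff} and \ref{cor-L1}}\label{a-general}

\textit{Proof of Theorem \ref{thm-general}}:
Fix $t$ and $\bb\in\cB_t$. By Lemma \ref{lem-B}, there is $Y=\sum_{j=1}^h\mv c_j'\bz_{t+j}$ with $\E\,\beps_tY=\bb$. Put
\[
\xi=\bb'\beps_t,\qquad U=\bb'\be_t,\qquad V=Y-\xi,\qquad Z=\xi+U=\bb'\bz_t .
\]
By \eqref{split}, the pair $(U,V)$ is $\cH_t$-measurable, and so independent of $\xi$. Lemma \ref{lem-local} at time $t$ gives hypothesis (i) of Theorem \ref{thm-core}, with $\xi_l=\bb'\bQ_l\beps_t$. Next, condition successively on $\cF_{t+h-1},\dots,\cF_t$, and use Lemma \ref{lem-local} at times $t+h,\dots,t+1$. This shows that $\E(e^{isY}\mid\cF_t)$ is non-random for small $s$. As $Z$ is $\cF_t$-measurable, hypothesis (ii) holds. So $\bb'\beps_t$ and $\bb'\bz_t$ are Gaussian.

Let $A\in\cF_{t-1}$ have positive probability. By \eqref{local}, the characteristic function of $\bb'\bz_t$ given $A$ agrees near zero with the unconditional one, which is Gaussian. By (F2), the two laws coincide. These conclusions hold for all $\bb\in\cB_t$, so the Cram\'er--Wold device proves claims 1 and 2.

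Each $\bB_t\bz_t$ is $\cF_t$-measurable, so these vectors are mutually independent and Gaussian. In the purely nondeterministic case,
\[
\cP_t\bX_s=\sum_{j\le t}\bPsi_{s,j}\bz_j=\sum_{j\le t}\bPsi_{s,j}\bB_j\bz_j,\qquad s>t,
\]
with convergence in $L^2$. This proves the last claim. $\blacksquare$

\bigskip
\textit{Proof of Corollary \ref{cor-iff}}:
The vectors $\bS_t$, $\cP_{t-1}\bX_t=\cP_{t-1}\bS_t$ and $\be_t$ take values in $\cV_t=\cB_t$. Suppose that the filter is optimal. By the preceding proof,
\[
\bS_t+\bB_t\beps_t=\cP_{t-1}\bX_t+\bB_t\bz_t
\]
is a Gaussian process. Applying (F3) to finite linear combinations shows that $\{\bS_t\}$ is Gaussian. In the same way, $\be_t+\bB_t\beps_t=\bB_t\bz_t$ shows that $\be_t$ is Gaussian, so $\varphi_{\be_t}(\bu)=e^{-\bu'\bR_t\bu/2}$.

Insert this into \eqref{grad}, with $A$ the whole space and $\chi_A=\varphi_{\beps_t}\varphi_{\be_t}$. The result is
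\[
\bR_t\{\nabla\varphi_{\beps_t}(\bu)+\bu\,\varphi_{\beps_t}(\bu)\}=\mv0,\qquad\bu\in\R^d .
\]
By Lemma \ref{lem-B}, $\ran\bR_t=\cB_t$. So $e^{|\bu|^2/2}\varphi_{\beps_t}(\bu)$ is constant along $\cB_t$, which means that
\[
\varphi_{\beps_t}(\bu)=e^{-|\bB_t\bu|^2/2}\,\varphi_{\beps_t}\big((\bI_d-\bB_t)\bu\big).
\]
This is the stated condition on the noise.

Conversely, under the stated conditions, $\{(\bS_t,\bB_t\bX_t)\}$ is a Gaussian process. It is independent of the process $(\bI_d-\bB_t)\bX_t=(\bI_d-\bB_t)\beps_t$. So $\E(\bS_t\mid\cF_t)=\E(\bS_t\mid\bB_s\bX_s,\,s\le t)$ has entries in $\cM_t$, and hence equals $\cP_t\bS_t$.

In the scalar stationary case, $\{X_t\}$ is purely nondeterministic and is not white noise. Some Wold coefficient $\Psi_{t+h,t}$ with $h\ge1$ is then nonzero, so $\cB_t=\cV_t=\R$. $\blacksquare$

\bigskip
\textit{Proof of Corollary \ref{cor-L1}}:
We have $\E(\epsilon_t\mid\cF_t)=(1-c_{t,t})X_t-\sum_{s<t}c_{t,s}X_s$. If $c_{t,t}=1$, this variable is $\cF_{t-1}$-measurable and so equals $\E(\epsilon_t\mid\cF_{t-1})=0$. Then $\varphi_{\epsilon_t}'(u)\varphi_{S_t}(u)=i\,\E\epsilon_te^{iuX_t}=0$. So $\varphi_{\epsilon_t}=1$ near zero, and $\epsilon_t$ is degenerate. Hence $c_{t,t}\ne1$. Put
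\[
a_t=\frac1{1-c_{t,t}},\qquad \zeta_t=X_t-a_t\sum_{s<t}c_{t,s}X_s=a_t\,\E(\epsilon_t\mid\cF_t).
\]
The derivation of \eqref{ray}, with $a_t$ in place of $\bSig$, shows that $\E(e^{iu\zeta_t}\mid\cF_{t-1})$ is non-random for $|u|<\delta_t$, for some $\delta_t>0$. Since $|x|=\pi^{-1}\int_\R(1-\cos ux)u^{-2}du$,
\[
\E(|\zeta_t|\mid\cF_{t-1})\le\E|\zeta_t|+\frac4{\pi\delta_t}.
\]

Fix $s$, and take $t>s$ with $c_{t,s}\ne0$. The last bound gives $\E|\zeta_s\zeta_t|<\infty$. Also $\zeta_s=\epsilon_s+U$ and $\zeta_t=-a_tc_{t,s}(\epsilon_s+V)$, where $(U,V)$ is independent of $\epsilon_s$. By Fubini's theorem, $\E|(\epsilon_s+u)(\epsilon_s+v)|<\infty$ for some real $u,v$. So $\epsilon_s\in L^2$, and then $\zeta_s\in L^2$ by Jensen's inequality.

This holds for all $s$, so by induction all $X_s$ and $S_s$ are in $L^2$. The $\zeta_t$ are the linear innovations, since $X_t-\zeta_t\in\cM_{t-1}$ and $\E(\zeta_t\mid\cF_{t-1})=0$. For $s$ and $t$ as above, $\E\epsilon_s\zeta_t=-a_tc_{t,s}\E\epsilon_s^2\ne0$. After rescaling to unit noise variance, Lemma \ref{lem-B} gives $\cB_s=\cV_s=\R$ for all $s$. Corollary \ref{cor-iff} now applies. $\blacksquare$

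\section{Proofs of Theorem \ref{thm-DFM} and Corollary \ref{cor-gain}}\label{a-DFM}

\textit{Proof of Theorem \ref{thm-DFM}}:
Assumption (N) holds with $\bS_t=\bL\bff_t$ and $\cV_t=\ran\bL$. The series $\{\bX_t\}$ is purely nondeterministic, so $\cF_t=\sigma(\bz_s:s\le t)$. In particular, (a) implies (b).

Since $\bF_p$ is nonsingular,
\begin{equation}\label{back}
\bff_t=\bF_p^{-1}\Big(\bff_{t+p}-\sum_{i=1}^{p-1}\bF_i\bff_{t+p-i}-\bh_{t+p}\Big).
\end{equation}
By (D1) and (D2), $\E(\bh_{t+p}\mid\cF_t)=\mv0$. Hence also $\cP_t\bh_{t+p}=\mv0$.

\smallskip
\textit{(b) implies (c).} For $h\ge1$, the vector $\bX_{t+h}-\cP_t\bX_{t+h}$ is a linear function of $\bz_{t+1},\dots,\bz_{t+h}$. So $\E(\bX_{t+h}\mid\cF_t)=\cP_t\bX_{t+h}$. As $\beps_{t+h}$ is independent of $\cF_t$ and $\bL$ has rank $r$, we get $\E(\bff_{t+h}\mid\cF_t)=\cP_t\bff_{t+h}$. Now \eqref{back} gives (c).

\smallskip
\textit{(c) implies (d).} By Corollary \ref{cor-iff} and Lemma \ref{lem-B}, it suffices to show that $\ba\perp\cB_t$ implies $\bL'\ba=\mv0$. Let $\mv G_h=\E(\bff_{t+h}\bz_t')\bSig_t^{-1}$. For $h\ge1$ we have $\bL\mv G_h\ba=\bPsi_{t+h,t}\ba=\mv0$, so $\mv G_h\ba=\mv0$. Then \eqref{back} gives $\mv G_0\ba=\mv0$. But
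\[
\bL\mv G_0=\E(\bS_t\bz_t')\bSig_t^{-1}=\bR_t\bSig_t^{-1}=\bSig_t^{-1}\bR_t .
\]
So $\bR_t\ba=\mv0$, that is, $\ba'\bS_t\in\cM_{t-1}$.

The spectral density of $\{\bX_t\}$ is bounded. Hence there is a constant $C_0$ such that every finite sum $Y=\sum_j\mv c_j'\bX_j$ satisfies
\[
\E Y^2\le C_0\sum_j|\mv c_j|^2=C_0\sum_j|\E\,\beps_jY|^2 .
\]
By Bessel's inequality, the right-hand side is continuous in $Y\in L^2$. So the inequality between the outer terms extends to all $Y\in\cM_{t-1}$. The variable $\ba'\bS_t$ is uncorrelated with every $\beps_j$, so it is zero. Since $\Cov(\bff_t)$ is nonsingular, $\bL'\ba=\mv0$.

\smallskip
\textit{(d) implies (a).} The series $\{\bB\bX_t\}$ is stationary and Gaussian. It is independent of the i.i.d.\ series $(\bI_d-\bB)\bX_t=(\bI_d-\bB)\beps_t$. So $\bz_t$ is the sum of $(\bI_d-\bB)\beps_t$ and the innovation of $\bB\bX_t$. These are two independent i.i.d.\ series.

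\smallskip
The proofs that (b) implies (c) and that (c) implies (d) are unchanged when observation starts at time 1. They then give Gaussianity of $\{\bff_t\}_{t\ge1}$. Conversely, the splitting in the last paragraph shows that the innovations from time 1 are then independent, which makes the linear forecasts optimal. $\blacksquare$

\bigskip
\textit{Proof of Corollary \ref{cor-gain}}:
The difference of the two mean squared errors is $\E|\E(\bz_{t+1}\mid\cF_t)|^2$, which does not depend on $t$. Suppose that it tends to zero along a sequence of models satisfying the hypotheses. The third moments of $\bff_t$ are uniformly bounded, because $\bff_t$ is a fixed, absolutely summable filter of the shocks. Along a subsequence, the laws of $\{(\bff_t,\beps_t)\}_{t\in\Z}$ converge weakly in the product topology.

By uniform integrability, the limit has the same means and covariances. Independence passes to the limit. So do the identities $\E\,\bh_tg(\bff_{t-1},\dots,\bff_{t-k})=\mv0$ for bounded continuous $g$. The limit therefore satisfies (D1)--(D3).

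For bounded continuous $g$, the quantity $\E\,\bz_{t+1}g(\bX_t,\dots,\bX_{t-k})$ tends to zero along the sequence. The innovation $\bz_{t+1}$ is an $L^2$ limit of finite linear combinations of the observations. The coefficients and the approximation errors depend only on the covariances, so they are the same in every model, including the limit. Hence this quantity is zero in the limit model, and (b) holds there. By Theorem \ref{thm-DFM}, the limit law of $(\bh_1,\dots,\bh_n,\bL'\beps_1)$ is Gaussian. This contradicts the lower bound $\gamma$ on the Prokhorov distance. $\blacksquare$

\section{Proofs of Propositions \ref{prop-poly} and \ref{prop-pulse}}\label{a-examples}

\textit{Proof of Proposition \ref{prop-poly}}:
Let $N=K+2$. Let $\epsilon_1$ be a symmetric random sign, and let $S_1$ be a sum of $N-1$ further independent symmetric signs. By exchangeability, $\E(\epsilon_1\mid X_1)=X_1/N$, so the filter is optimal at time 1. For $\cos u\ne0$, expand in powers of $s$:
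\[
\frac{\cos^Nu}{\cos(u-s)}=\frac{\cos^{N-1}u}{\cos s+\tan u\,\sin s}=\sum_{k\ge0}T_k(u)\frac{s^k}{k!}.
\]
For $k\le N-1$, the function $T_k$ is a real homogeneous polynomial of degree $N-1$ in $\cos u$ and $\sin u$, and $T_k(-u)=(-1)^kT_k(u)$. Its frequencies therefore lie in the support of $S_1$, and $T_k(u)=i^k\,\E e^{iuS_1}g_k(S_1)$ for a real function $g_k$, with $g_0=1$.

Let $m_k$ be the standard Gaussian moments. For large $v$, choose a variable $D$, with $(S_1,D)$ independent of $\epsilon_1$, such that
\[
\E(D^k\mid S_1)=\sum_{j=0}^k\binom kj g_j(S_1)\,v^{(k-j)/2}m_{k-j},\qquad k\le K+1 .
\]
To see that this is possible, divide by $v^{k/2}$. For each of the finitely many values of $S_1$, the prescribed moments tend to $m_k$ as $v\to\infty$. The vector $(m_1,\dots,m_{K+1})$ is an interior point of the convex set of moment vectors. Indeed, a supporting hyperplane there would give a nonzero, nonnegative polynomial with Gaussian mean zero.

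Put $S_2=S_1+D$ and $e=S_2-X_1=D-\epsilon_1$. Then
\[
\E e^{iuX_1+ise}=\cos(u-s)\,\E e^{iuS_1+isD}.
\]
By construction, this agrees with $e^{-vs^2/2}\cos^Nu$ up to order $K+1$ in $s$, for every $u$. So, given $X_1$, the first $K+1$ moments of $e$ are those of the $N(0,v)$ law.

Let $\epsilon_2$ be standard Gaussian and independent of everything else. Then $\zeta_2=X_2-X_1=e+\epsilon_2$ and $\Cov(S_1,S_2)=N$. The filter error is $S_2-\cP_2S_2=(e-v\epsilon_2)/(1+v)$. For $k\le K$, the conditional mean of $(e-v\epsilon_2)\zeta_2^k$ given $X_1$ is the same as if $e$ were $N(0,v)$, and so it is zero. The filter error is thus orthogonal to all polynomials in $X_1,X_2$ of degree at most $K$. $\blacksquare$

\bigskip
\textit{Proof of Proposition \ref{prop-pulse}}:
Fix $q\in(0,1)$. For $l\ge1$, put
\[
\mu_l=\frac{q^l}{1-q^l},\qquad y_l=-\phi^l\,\frac{q(1-q^l)}{1-q}.
\]
At each integer time, start independent Poisson numbers of pulses of the following kinds.
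\begin{itemize}
\item \emph{Factor pulses}, with mean number $1$. Such a pulse has value $\phi^j$ at every age $j\ge0$.
\item \emph{Error pulses of length $l\ge1$}, with mean number $\mu_l-\mu_{l+1}$. Such a pulse has value $\phi^j$ at ages $0\le j<l$, value $y_l<0$ at age $l$, and value zero afterwards.
\end{itemize}
Let $f_t$ and $\epsilon_t$ be the centered sums of the values at time $t$ of all factor pulses and of all error pulses, respectively. The total rate is finite and all values at age $j$ are $O(\phi^j)$, so the sums converge in $L^2$. The two series are stationary and independent, and $f_t-\phi f_{t-1}$ is an i.i.d.\ centered Poisson series.

An error pulse that is still positive at age $l-1$ next takes the value $\phi^l$ with probability $\mu_{l+1}/\mu_l$, and the value $y_l$ otherwise. Since
\[
\mu_l-\mu_{l+1}=\frac{q^l(1-q)}{(1-q^l)(1-q^{l+1})},
\]
we have $\mu_{l+1}\phi^l+(\mu_l-\mu_{l+1})y_l=0$. So the next value has conditional mean zero. New pulses are independent of the past. Hence $\{\epsilon_t\}$ is a martingale difference series with positive variance.

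Consider the linear filter $F_t=(1-q)\sum_{j\ge0}(q\phi)^jX_{t-j}$, which satisfies $F_t=q\phi F_{t-1}+(1-q)X_t$. Applied to a single pulse that is still positive at age $j$, it returns $\phi^j(1-q^{j+1})$. Applied to an error pulse of length $l$, it returns $q\phi^l(1-q^l)+(1-q)y_l=0$ at age $l$, and zero from then on.

Let $\mathcal G_t\supset\cF_t$ record how many pulses have each starting time and each history of values up to time $t$, without recording their kinds. Given $\mathcal G_t$, a pulse that is still positive at age $j$ is a factor pulse with probability $1/(1+\mu_{j+1})=1-q^{j+1}$. Any other pulse is an error pulse. So the filter returns the conditional mean of the contribution of each pulse to the factor. Summing over pulses and centering gives $\E(f_t\mid\mathcal G_t)=F_t$. Therefore $\E(f_t\mid\cF_t)=F_t$ and $\E(X_{t+1}\mid\cF_t)=\phi F_t$. Both belong to $\cM_t$, which proves (b) and (c). $\blacksquare$

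\end{document}
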